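# The Duality Gap Controls the Marginals: Size-Independent Inference for Two-Dimensional Grid MRFs with Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small duality gap bounds the error in the objective, but in general says little about the solution. We show that for Markov random fields (MRFs) on two-dimensional grids with bounded pairwise potentials, noise in the data changes this. Our main result concerns a labeling drawn from any such MRF and observed through independent channels whose output laws overlap and are linearly independent. Except for exponentially unlikely data, every distribution with a small free energy gap per node has nearly the exact posterior marginals at most nodes. No mixing, weak coupling or submodularity is assumed. Hence a number of Gibbs sweeps independent of the grid size suffices, and the Bayes-optimal error rate is attained to any fixed accuracy in linear time. For the LP relaxation with independent random unary potentials of bounded density and second moment, we prove a weaker statement: after a size-independent number of steps, a damped Chambolle–Pock iteration approximates the exact solution up to the variance of that solution. This fails in three dimensions. Our error bounds decay only doubly logarithmically in the gap.

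**Keywords:** graphical model, duality gap, posterior marginals, LP relaxation, primal-dual algorithm, Imry–Ma phenomenon.

## 1 Introduction

### 1.1 Overview

Let $(\mathcal V,\mathcal E)$ be the $N\times N$ grid with four-neighbour edges, $n=N^2$ nodes and $K$ states per node. We consider the energy

$$E(x;\theta)=\sum_{v\in\mathcal V}\theta_v(x_v)+\sum_{uv\in\mathcal E}\theta_{uv}(x_u,x_v),\qquad |\theta_{uv}|\le M, \tag{1}$$

where $M\ge1$ is an arbitrary constant. The potentials may vary over the grid. We ask whether a small gap certifies the solution, and whether an algorithm must carry information across the whole grid to find that solution. Rates are expressed through

$$\omega(s)=1/\log\log(s+16).$$

### 1.2 Related Work and Motivation

Schmidt, Savchynskyy, Kappes and Schnörr [1] applied the first-order primal-dual (FPD) algorithm [2] to the LP relaxation of (1) and equipped it with a computable duality gap. In their experiments with random potentials, FPD slowed down as the grid grew. They attributed this to slow propagation of information.

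Solving this LP exactly is as hard as general linear programming [3]. On the other hand, cutting the grid into tiles of constant size gives a small gap per node [4]. The difficulty lies in passing from the gap to the solution. The two phases of a ferromagnet, for example, differ in energy by a boundary term and disagree almost everywhere.

Imry and Ma [5] predicted, and Aizenman and Wehr [6] proved, that random fields round off such phase coexistence in two dimensions. Dario, Harel and Peled [7] gave doubly logarithmic rates for general spin systems with Gaussian fields. Their bounds concern marginals averaged over space or over the noise, so errors of opposite sign may cancel. They posed a bound without such cancellation as a conjecture. Su [8] recently combined perimeter estimates with an improvement of the Efron–Stein inequality to study planar tours. Our Proposition 1 belongs to this line of work, and we do not claim its idea as new.

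For posterior inference, El Alaoui and Montanari [9] showed that local algorithms are optimal in models on amenable graphs when a random fraction of the true labels is revealed, for almost every such fraction. Rebeschini and van Handel [10] conjectured that direct noisy observation of a mixing field preserves mixing, and proved a result of this kind for monotone fields. Globerson et al. [11] obtained the optimal order of the labeling error for a binary grid model at low noise. On sparse random graphs, local methods can be far from Bayes-optimal [12]. To our knowledge, no earlier guarantee covers every prior of the form (1) at every noise level.

### 1.3 Contribution

- For data generated by a hidden MRF with noisy, identifiable observations, we prove that the gap controls the node-averaged error of the posterior marginals, instance by instance (Theorem 3). This is our main result.
- In the same setting, we deduce size-independent guarantees for exact inference on tiles and for the Gibbs sampler. Bayes-optimal labeling, to any fixed accuracy, then takes linear time (Corollary 1).
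- For the LP relaxation with independent random unary potentials, we show that the gap controls the mean solution (Theorem 1). We derive a size-independent bound for damped FPD, up to the variance of the exact solution (Theorem 2). Both statements are false in three dimensions.

## 2 Methods

### 2.1 LP Relaxation with Random Unary Potentials

As in [1], the relaxation is

$$F(\theta)=\min_\mu\ \langle\theta,\mu\rangle\quad\text{s.t.}\quad L\mu=c,\ \ \mu\ge0 . \tag{2}$$

The equations are $\sum_k\mu_v(k)=1$ for every node, and $\sum_l\mu_{uv}(k,l)-\mu_u(k)=0$ for every edge and each of its endpoints. We write $m(\mu)=(\mu_v)_{v\in\mathcal V}$ for the unary part of $\mu$. The *gap* of a feasible $\mu$ is $\langle\theta,\mu\rangle-F(\theta)$. The stopping criterion of [1] computes an upper bound on it.

Until Section 2.3 we assume the following.

**(A)** The pairwise potentials are fixed. The $nK$ unary entries $\theta_v(k)$ are independent, and each has a density bounded by $\rho$.

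The entries need not be identically distributed, so (A) covers any instance with a small random perturbation. The concave function $F$ is differentiable almost everywhere in the unary entries. Hence, almost surely, all minimizers share the unary part $m^*=\nabla F$.

**Theorem 1** *Assume (A), and let $0<\varepsilon\le1$. Let $\hat\mu$ be any feasible point, depending measurably on $\theta$, with expected gap at most $\varepsilon n$. Then*

$$\|\mathbb E\,m(\hat\mu)-\mathbb E\,m^*\|_1\le C\,n\,\omega(1/\varepsilon)^{1/5},\qquad C=C(K,M,\rho).$$

*The same holds for exact MAP inference, that is, with the feasible set of (2) replaced by the convex hull of the labelings.*

This extends [7, Cor. 2.2] to bounded densities, to the relaxation and to arbitrary near-optimal points. All proofs are collected in Section 5. They rest on the following variance bound.

**Proposition 1** *Let $\mathcal U$ be a finite disjoint union of lattice squares of side $r=2^J$. Call these squares, and those obtained from them by repeated quartering, dyadic. Let $W$ be a measurable function of independent variables indexed by $\mathcal U$. Suppose that changing the variables in any dyadic square of side $\ell$ changes $W$ by at most $\kappa\ell$. Then, for an absolute constant $C$,*

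$$\operatorname{Var}W\le C\kappa^2|\mathcal U|\,\omega(r).$$

Any single scale gives the bound $\kappa^2|\mathcal U|$. The factor $\omega(r)$ comes from using all scales together.

### 2.2 Damped Primal-Dual Iteration

Fix a number of iterations $t$, and put $\lambda=t^{-1/2}$ and $\tau=(5K+5)^{-1/2}$. The absolute row and column sums of $L$ are at most $K+1$ and $5$, so $\tau\|L\|\le1$. Starting from $\mu^0=0$ and $\nu^0=0$, iterate

$$\begin{aligned}\nu^{i+1}&\leftarrow\nu^i-\tau(L\mu^i-c),\\ \mu^{i+1}&\leftarrow D\,\Pi_{\mathbb R_+}\!\big(\mu^i+\tau(L^\top(2\nu^{i+1}-\nu^i)-\theta)\big).\end{aligned}\tag{3}$$

Here $\Pi_{\mathbb R_+}$ takes positive parts, and $D$ divides the unary entries by $1+\tau\lambda$. Without $D$, this is the iteration of [1] with its lines cyclically reordered. The output is $\bar m^t=\frac1t\sum_{i=1}^t m(\mu^i)$.

**Theorem 2** *Assume (A) and $\mathbb E\,\theta_v(k)^2\le M^2$ for all $v,k$. For all $N$ and $t$,*

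$$\mathbb E\|\bar m^t-m^*\|_2^2\le\mathbb E\|m^*-\mathbb E\,m^*\|_2^2+C\,n\,\omega(t)^{1/5},\qquad C=C(K,M,\rho). \tag{4}$$

**Remark 1** *The first term on the right measures how much the noise moves the exact solution. We do not prove that it is small. The next subsection treats a setting in which no such term occurs.*

### 2.3 Estimating Posterior Marginals from the Gap

We turn to the Bayesian model of image labeling [13]. All potentials are now deterministic and subject only to (1). A hidden labeling $X$ is drawn with probability proportional to $e^{-E(x;\theta)}$. Given $X$, the observations $Y_v$ are independent, and $Y_v$ has density $q_{X_v}$ with respect to some reference measure. We assume that, for constants $\alpha,\gamma>0$,

$$\int\min_k q_k\ge\alpha,\qquad \int\Big|\sum_k d_kq_k\Big|\ge\gamma\|d\|_1\quad\text{whenever }\sum_kd_k=0. \tag{5}$$

The densities may depend on the node. For a fixed channel, (5) says that the $q_k$ have a common part and are linearly independent. Examples are distinct grey values with additive Gaussian noise of any positive variance, and labels erased or replaced by a uniform label with any probability in $(0,1)$.

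The posterior $P_Y$ minimizes the free energy

$$\mathbb E_Q\Big[E(x;\theta)-\sum_v\log q_{x_v}(Y_v)\Big]-H(Q)$$

over all distributions $Q$ on labelings, where $H$ is the entropy. The gap of $Q$ in this convex problem is $\mathrm{KL}(Q\|P_Y)$. We write $m(Q)$ for the vector of unary marginals of $Q$.

**Theorem 3** *Assume (1) and (5), and let $0<\varepsilon\le1$. Outside a set of data $Y$ of probability at most $\min\{\varepsilon,e^{-\sqrt\varepsilon\,n}\}$, every distribution $Q$ with $\mathrm{KL}(Q\|P_Y)\le\varepsilon n$ satisfies*

$$\|m(Q)-m(P_Y)\|_1\le C\,n\,\omega(1/\varepsilon)^{1/4},\qquad C=C(M,\alpha,\gamma). \tag{6}$$

The central step shows that, once a square has been observed, knowing the true labels around it adds little. For a square $B\subset\mathcal V$, let $\partial B$ be the set of its outside neighbours. For a labeling $\beta$ of $\partial B$, let $P^\beta$ be the law of $(X_B,Y_B)$ given $X_{\partial B}=\beta$. Let $m^\beta(Y_B)$ denote the corresponding posterior marginals on $B$.

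**Proposition 2** *Assume (1) and (5), and let $B$ have side $r=2^J$. There is a function $f_B$ of $Y_B$ alone, with values in the product of the probability simplices, such that for every $\beta$,*

$$\mathbb E^\beta\|m^\beta(Y_B)-f_B(Y_B)\|_1\le C\,r^2\,\omega(r)^{1/4},\qquad C=C(M,\alpha,\gamma).$$

Theorem 3 applies to any method that produces a distribution with a small gap. We consider two.

- *Tiling.* Cut the grid into $R\times R$ tiles, possibly smaller at the border, and delete the edges between tiles. Let $Q$ be the resulting posterior. Dynamic programming computes $m(Q)$ in $nK^{O(R)}$ arithmetic operations.
- *Gibbs sampling.* Start from independent labels with probabilities proportional to $e^{-\theta_v(k)}q_k(Y_v)$. Then, $nT$ times, resample a uniformly chosen node from its conditional law under $P_Y$. Let $Q$ be the law of the result.

**Corollary 1** *Assume (1) and (5). For every $\delta>0$ there are $R$ and $T$, depending only on $\delta,M,\alpha,\gamma$, such that both methods satisfy*

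$$\mathbb E\|m(Q)-m(P_Y)\|_1\le\delta n .$$

*Assign to each node its most probable label under $Q$. The expected number of wrong labels then exceeds that of any estimator of $X$ from $Y$, including exact MAP, by at most $\delta n$.*

**Remark 2** *Theorem 3 holds for all $Q$ at once, so it also gives robustness. Changing every potential by at most $\varepsilon/6$ yields a posterior with gap at most $\varepsilon n$. Attaching boundary labels to the grid through edges bounded by $M$ yields one with gap at most $8MN$, even if these labels are chosen after seeing $Y$.*

## 3 Test Cases

**Synthetic grids.** Let all potentials be independent and uniform on $[0,1]$, as in the uniformly sampled benchmark of [1]. Condition on the pairwise potentials and on the first $b$ binary digits of every unary entry. Then (A) holds with $\rho=2^b$. Conditional expectation minimizes squared error, so for every function $f$ of the conditioned data, (4) gives

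$$\mathbb E\|\bar m^t-m^*\|_2^2\le\mathbb E\|f-m^*\|_2^2+C(K,b)\,n\,\omega(t)^{1/5}.$$

Thus a size-independent number of local iterations predicts the exact LP solution essentially as well as any method that reads the unary potentials to $b$ bits. That method may use arbitrarily large subgraphs and unlimited time.

**Perturb-and-MAP.** Adding independent Gumbel noise to the unary potentials [14] satisfies (A). Exact minimization on tiles has gap at most $4Mn/R$. By Theorem 1, averaging a constant number of tiled solutions approximates the Perturb-and-MAP marginals of any model (1) to fixed node-averaged accuracy in linear time.

**Uninformative or atypical data.** Take the low-temperature Ising prior with plus boundary, and let $Q$ be the law with minus boundary. If the observations carry no information, then $Q$ has gap $O(N)$ and error of order $n$. So the second condition in (5) cannot be dropped. The same happens for an erasure channel when every label is erased. An exponentially unlikely exceptional set is therefore unavoidable.

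**Three-dimensional grids.** Consider the Ising ferromagnet on a cube with $n=N^3$ nodes and weak independent Gaussian fields. Absorb a plus or minus boundary into the unary potentials. The LP relaxation of this submodular model is tight [15].

By [16, Th. 1.1], for sufficiently weak fields the ground state at the centre of a cube agrees with the boundary with probability at least $0.99$, uniformly in the size. Monotonicity in the domain extends this to every node. The minimizer for one boundary has gap $O(N^2)=o(n)$ for the other. Hence Theorem 1 fails.

The variance term in (4) is at most $0.02n$ for either boundary. At distance more than $t+1$ from the surface, the iterates (3) are the same for both boundaries. The exact solutions differ at each such node with probability at least $0.98$. So for $t=o(N)$, one of the two boundaries gives an error of at least $(0.49-o(1))n$, and Theorem 2 fails too.

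## 4 Conclusion

For hidden MRFs on two-dimensional grids satisfying (1) and (5), a small gap certifies the posterior marginals at most nodes for typical data. Information then needs to travel only a distance independent of the image size. For the LP relaxation with random unary potentials, the corresponding statement holds up to the variance of the exact solution, and it fails in three dimensions.

The constants are far from practical: our tile size is doubly exponential in $\delta^{-4}$. The results therefore do not contradict the slowdown measured on small grids in [1]. We have not determined the optimal rates, whether the variance term in (4) can be removed for the uniform benchmark, or whether Theorem 3 holds in higher dimensions.

## 5 Appendix

Constants $C$ may change from line to line. We repeatedly use $\omega(s^a/2)\le C_a\,\omega(s)$ for $s\ge1$ and fixed $a>0$.

**Proof of Proposition 1.** By scaling, let $\kappa=1$. Order the sites so that every dyadic square $S$ is an interval. Let $\mathcal F_{<S}$ be generated by the variables before $S$, and $\mathcal F_{\le S}$ by these together with the variables in $S$. Put

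$$Z_S=\mathbb E[W\mid\mathcal F_{\le S}]-\mathbb E[W\mid\mathcal F_{<S}].$$

By independence and the hypothesis, $|Z_S|\le\ell$ if $S$ has side $\ell$. Define

$$a_j=\max_{S\text{ of side }2^j}\ \operatorname{ess\,sup}\ 4^{-j}\,\mathbb E[Z_S^2\mid\mathcal F_{<S}].$$

Orthogonality of martingale increments gives $1\ge a_0\ge\dots\ge a_J$ and $\operatorname{Var}W\le a_J|\mathcal U|$.

Fix $S$ of side $\ell=2^{j+k}$ and condition on $\mathcal F_{<S}$. Splitting $S$ into $p=4^k$ squares of side $2^j$ gives $Z_S/\ell=\xi_1+\dots+\xi_p$. The $\xi_i$ are martingale differences with $|\xi_i|\le2^{-k}$ and conditional variances $\sigma_i^2\le a_j/p$.

Let $\psi(s)=u-\sin u$ with $u=(|s|-1)_+$. This function is nonnegative, nondecreasing in $|s|$, and zero on $[-1,1]$. Its second derivative is bounded by $1$ and is $1$-Lipschitz. In particular $\psi(Z_S/\ell)=0$.

We apply Lindeberg's replacement argument. Take independent centred Gaussians $G_1,\dots,G_p$ of variance $a_j/p$, and let $H_i=\xi_1+\dots+\xi_{i-1}+G_{i+1}+\dots+G_p$. Taylor expansion at $H_i$ gives

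$$\mathbb E\psi(H_i+G_i)-\mathbb E\psi(H_i+\xi_i)\le\tfrac12\mathbb E\big(a_j/p-\sigma_i^2\big)+\tfrac12\,8^{-k}.$$

Here the linear terms vanish, $a_j/p-\sigma_i^2$ is nonnegative, and $\mathbb E|G_i|^3+\mathbb E|\xi_i|^3\le3\cdot8^{-k}$. Sum over $i$ and take the supremum over $S$ and the conditioning. For a standard Gaussian $G$, we obtain

$$a_{j+k}\le a_j-2\,\mathbb E\psi(\sqrt{a_j}\,G)+2^{-k}.$$

Let $J\ge1$ and $k=\lfloor\sqrt J\rfloor$. Add these inequalities for $j=0,k,\dots,(k-1)k$. Since $a_j\ge a_J$,

$$2k\,\mathbb E\psi(\sqrt{a_J}\,G)\le1+k2^{-k}\le2 .$$

On the other hand, for $0<a\le1$ and an absolute constant $c_0>0$,

$$\mathbb E\psi(\sqrt a\,G)\ge(1-\sin1)\,\mathbb P(|G|\ge2/\sqrt a)\ge c_0e^{-8/a}.$$

Thus $a_J\le8/\log(c_0k)\le C\omega(r)$ for large $J$. For bounded $J$, use $a_J\le1$. ∎

**Proof of Theorem 1.** Put $\eta=\sqrt\varepsilon$, and let $w$ be the entrywise sign of $\mathbb E\,m^*-\mathbb E\,m(\hat\mu)$. Regard $w$ as a deterministic perturbation of the unary potentials, and set

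$$W(\theta)=F(\theta+\eta w)-F(\theta).$$

Optimality and feasibility give

$$\eta\langle w,m^*(\theta+\eta w)\rangle\le W\le\eta\langle w,m(\hat\mu)\rangle+\operatorname{gap}(\hat\mu).$$

Almost surely $\nabla W=m^*(\theta+\eta w)-m^*(\theta)$. Taking expectations yields

$$\|\mathbb E\,m^*-\mathbb E\,m(\hat\mu)\|_1\le\|\mathbb E\nabla W\|_1+\eta n. \tag{7}$$

*The variance of $W$.* Let $r$ be the power of two in $(\eta^{-1/2}/2,\eta^{-1/2}]$. If $N<r$, then $|W|\le\eta n$ gives $\operatorname{Var}W\le\eta n$. Otherwise, cover the grid by disjoint squares of side $r$ and total area at most $4n$, adding dummy variables outside the grid.

Let $S$ be a dyadic square of side $\ell\le r$. Deleting the at most $4\ell$ edges leaving $S$ changes $F$ by at most $4M\ell$. This holds for both feasible sets, because solutions on the two sides can be joined by product distributions. After the deletion, the contribution of $S$ to $W$ is at most $\eta\ell^2\le\ell$ in absolute value. Hence $W$ is within $9M\ell$ of a function of the unary potentials outside $S$. Proposition 1 applies with $\kappa=18M$. In both cases,

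$$\operatorname{Var}W\le Cn\,\omega(1/\varepsilon). \tag{8}$$

*From variance to derivatives.* For a unary entry $\theta_i$, let $g(s)=\mathbb E[W\mid\theta_i=s]-\mathbb EW$ and $\sigma_i^2=\mathbb E\,g(\theta_i)^2$. By independence, $\sum_i\sigma_i^2\le\operatorname{Var}W$. Also $\mathbb E\,\partial_iW=\mathbb E\,g'(\theta_i)$.

The function $g$ is a difference of two concave functions with slopes in $[0,1]$. Thus $|g'|\le1$, and $g'$ has total variation at most $2$. For $u>0$, let $h$ be $g$ truncated to $[-u,u]$. Integration by parts gives

$$\int (g')^2\,\mathbf 1_{\{|g|<u\}}=\int g'h'\le4u .$$

The density bound and the Cauchy–Schwarz and Chebyshev inequalities now give

$$\mathbb E|g'(\theta_i)|\le2\sqrt{\rho u}+\sigma_i^2/u^2 .$$

Optimizing over $u$ bounds this by $3(\rho^2\sigma_i^2)^{1/5}$. By concavity,

$$\|\mathbb E\nabla W\|_1\le3nK\Big(\frac{\rho^2\operatorname{Var}W}{nK}\Big)^{1/5}.$$

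Together with (7) and (8), this proves the theorem. ∎

**Proof of Theorem 2.** Let $\Phi(\mu)=\langle\theta,\mu\rangle+\frac\lambda2\|m(\mu)\|_2^2$ for $\mu\ge0$, and $\Phi=+\infty$ otherwise. Let $\mu^\lambda$ minimize $\Phi$ subject to $L\mu=c$, and put $m^\lambda=m(\mu^\lambda)$.

*The regularized solution.* For a minimizer $\mu^*$ of (2), optimality of $\mu^\lambda$ gives

$$\lambda\langle m^\lambda,m^*-m^\lambda\rangle\ge\langle\theta,\mu^\lambda-\mu^*\rangle\ge0 .$$

Hence $\|m^*-m^\lambda\|_2^2\le\|m^*\|_2^2-\|m^\lambda\|_2^2$. Moreover,

$$\mathbb E\|m^\lambda\|_2^2\ge\|\mathbb E\,m^\lambda\|_2^2\ge\|\mathbb E\,m^*\|_2^2-2\|\mathbb E\,m^*-\mathbb E\,m^\lambda\|_1 .$$

The gap of $\mu^\lambda$ is at most $\lambda n/2$. Theorem 1 therefore proves (4) with $m^\lambda$ in place of $\bar m^t$.

*A bounded multiplier.* The point $\mu^\lambda$ solves (2) with unary costs $\theta'_v=\theta_v+\lambda m^\lambda_v$. Every optimal dual solution $\nu^\lambda$ of that LP satisfies $L^\top\nu^\lambda\in\partial\Phi(\mu^\lambda)$. The dual maximizes $\sum_v\nu_v$ subject to

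$$\nu_{eu}(k)+\nu_{ev}(l)\le\theta_e(k,l)\quad(e=uv),\qquad \nu_v\le\theta'_v(k)+\sum_{e\ni v}\nu_{ev}(k).$$

Start from any optimal solution and treat each edge $e=uv$ as follows. Raise $\nu_{eu}$ as far as the edge constraint allows, and then do the same for $\nu_{ev}$. Subtract $\min_k\nu_{eu}(k)$ from $\nu_{eu}$ and $\nu_u$, and add it to $\nu_{ev}$ and $\nu_v$.

These steps preserve feasibility and the objective. Afterwards $0\le\nu_{eu}\le2M$ and $|\nu_{ev}|\le3M$. Optimality forces $|\nu_v|\le\max_k|\theta'_v(k)|+12M$. With this choice of $\nu^\lambda$,

$$\mathbb E\big(\|\mu^\lambda\|_2^2+\|\nu^\lambda\|_2^2\big)\le Cn .$$

*Convergence.* We use the standard proximal point estimate [17]. Put

$$z^i=(\mu^i-\mu^\lambda,\ \nu^i-\nu^\lambda),\qquad \mathsf H=\begin{pmatrix}I/\tau&-L^\top\\-L&I/\tau\end{pmatrix},$$

so that $0\preceq\mathsf H\preceq2I/\tau$. The second line of (3) says that

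$$(\mu^i-\mu^{i+1})/\tau+L^\top(2\nu^{i+1}-\nu^i)\in\partial\Phi(\mu^{i+1}).$$

Strong convexity of $\Phi$ in the unary part, combined with the first line of (3), gives

$$\lambda\|m(\mu^{i+1})-m^\lambda\|_2^2\le\langle z^i-z^{i+1},\mathsf Hz^{i+1}\rangle\le\tfrac12\langle z^i,\mathsf Hz^i\rangle-\tfrac12\langle z^{i+1},\mathsf Hz^{i+1}\rangle .$$

Summing over $i$, we get $\mathbb E\|\bar m^t-m^\lambda\|_2^2\le Cn/(\lambda\tau t)\le Cn/\sqrt t$. Since $\|m^\lambda-m^*\|_2^2\le2n$, replacing $m^\lambda$ by $\bar m^t$ adds at most $Cnt^{-1/4}$ to the expected squared error. ∎

**Proof of Proposition 2.** Let $\pi$ be any distribution on boundary labelings. Draw $\beta$ from $\pi$, and then $(X,Y)=(X_B,Y_B)$ from $P^\beta$. We may discard observation values at which all $q_k$ vanish. The density $p^\beta$ of $Y$ under $P^\beta$ is then positive. Put

$$p=\sum_\beta\pi(\beta)p^\beta,\qquad W=\log\frac{p^\beta(Y)}{p(Y)} .$$

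*Step 1: the variance of $W$.* Let $S\subset B$ be a square of side $\ell$. Whatever the labels outside $S$, the conditional prior law of $X_S$ is within a factor $e^{8M\ell}$ of the law obtained by deleting the edges leaving $S$. Let $p_S$ be the density of $Y_S$ under the latter law. Then

$$e^{-8M\ell}\le\frac{p^\beta(y)}{p_S(y_S)\,p^\beta(y_{B\setminus S})}\le e^{8M\ell}.$$

Averaging over $\beta$ gives the same bounds for $p$. Hence $W$ is within $16M\ell$ of a function of $(\beta,Y_{B\setminus S})$. Given $(\beta,X)$, the observations are independent, so Proposition 1 yields

$$\operatorname{Var}(W\mid\beta,X)\le CM^2r^2\omega(r). \tag{9}$$

*Step 2: predicting one observation from the others.* Fix $v\in B$, and write $Y_{-v}$ for the other observations. Let $a^\beta$ be the law of $X_v$ given $(\beta,Y_{-v})$, and let $a=\mathbb E[a^\beta\mid Y_{-v}]$. The corresponding predictive densities of $Y_v$ are

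$$h^\beta=\sum_ka^\beta(k)q_k,\qquad h=\sum_ka(k)q_k .$$

Then $W$ equals $\log(h^\beta(Y_v)/h(Y_v))$ plus a function of $(\beta,Y_{-v})$. By Step 1 with $\ell=1$, this logarithm is bounded. For a fixed observation value $z$, define

$$g(z)=\mathbb E\Big[\log\frac{h^\beta(z)}{h(z)}\ \Big|\ \beta,X\Big].$$

Let $\bar g$ and $s_v$ be the mean and variance of $g$ under the density $q_{X_v}$. Given $(\beta,X)$, the variable $Y_v$ is independent of $Y_{-v}$. So $\mathbb E[W\mid\beta,X,Y_v]$ equals $g(Y_v)$ plus a function of $(\beta,X)$. After centring, these projections are conditionally orthogonal for different $v$. Therefore

$$\sum_{v\in B}s_v\le\operatorname{Var}(W\mid\beta,X). \tag{10}$$

We now use twice that the data follow the model. First, given $(\beta,Y_{-v})$, the density of $Y_v$ is $h^\beta$. Hence

$$\mathbb E\,\bar g=\mathbb E\,\mathrm{KL}(h^\beta\|h).$$

Second, $h(z)=\mathbb E[h^\beta(z)\mid Y_{-v}]$. By Jensen's inequality, for every fixed $z$,

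$$\mathbb E\,g(z)\le\log\mathbb E\big[h^\beta(z)/h(z)\big]=0 .$$

Let $q_*$ be $\min_kq_k$ normalized to a probability density. It is deterministic, and $q_*\le q_{X_v}/\alpha$ by (5). The last two displays and the Cauchy–Schwarz inequality give

$$\mathbb E\,\mathrm{KL}(h^\beta\|h)\le\mathbb E\int(\bar g-g)\,q_*\le\sqrt{\mathbb E\,s_v/\alpha}. \tag{11}$$

*Step 3: from observations to labels.* By (5), (11) and Pinsker's inequality,

$$\mathbb E\|a^\beta-a\|_1\le\gamma^{-1}\,\mathbb E\int|h^\beta-h|\le\sqrt2\,\gamma^{-1}(\mathbb E\,s_v/\alpha)^{1/4}.$$

Let $m^\pi(Y)$ be the posterior marginals when $\beta$ is unknown. Bayes' rule gives

$$m_v^\beta(k)=\frac{a^\beta(k)q_k(Y_v)}{h^\beta(Y_v)},\qquad m_v^\pi(k)=\frac{a(k)q_k(Y_v)}{h(Y_v)} .$$

Consequently,

$$\mathbb E\big[\|m^\beta_v-m^\pi_v\|_1\mid\beta,Y_{-v}\big]=\sum_k\int q_k\Big|a^\beta(k)-a(k)\frac{h^\beta}{h}\Big|\le\|a^\beta-a\|_1+\int|h^\beta-h|\le2\|a^\beta-a\|_1 .$$

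Sum over $v$, and use concavity, (9) and (10). This gives a constant $C_1=C_1(M,\alpha,\gamma)$, independent of $\pi$, such that

$$\sum_\beta\pi(\beta)\,\mathbb E^\beta\|m^\beta-m^\pi\|_1\le b,\qquad b:=C_1r^2\omega(r)^{1/4}. \tag{12}$$

*Step 4: one estimator for all boundaries.* For an estimator $f$ with values in the product of the simplices, the risk $\mathcal R_\beta(f)=\mathbb E^\beta\|m^\beta-f\|_1$ is convex in $f$. There are finitely many $\beta$. The vectors that dominate some risk vector $(\mathcal R_\beta(f))_\beta$ thus form a convex subset of a finite-dimensional space.

Suppose that this set misses the open convex set of vectors with all entries below $2b$. A separating hyperplane then gives a probability vector $\pi$ with $\sum_\beta\pi(\beta)\mathcal R_\beta(f)\ge2b$ for every $f$. For $f=m^\pi$, this contradicts (12). Hence some $f_B$ has risk below $2b$ for every $\beta$. ∎

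**Proof of Theorem 3.** The left side of (6) is at most $2n$, so we may assume that $\varepsilon$ is small. If $n\le\varepsilon^{-3/4}$, then $\mathrm{KL}(Q\|P_Y)\le\varepsilon^{1/4}$, and Pinsker's inequality proves (6) for all $Y$.

Assume now that $n>\varepsilon^{-3/4}$. Let $r$ be the power of two in $(\varepsilon^{-1/8}/2,\varepsilon^{-1/8}]$, so that $N\ge r^3$. Write the bound of Proposition 2 as $\delta r^2$. For small $\varepsilon$,

$$\varepsilon^{1/8}\le1/r\le\delta\le C\omega(1/\varepsilon)^{1/4}.$$

Place $\lfloor N/(r+1)\rfloor^2$ squares $B$ of side $r$ in the grid, separated by single rows and columns. The set $U$ of the remaining nodes contains every $\partial B$, and $|U|\le4n/r$. Define $f=f(Y)$ to be $f_B(Y_B)$ on each $B$, and the uniform distribution at each node of $U$. Put

$$\Delta=\sum_B\big\|m^{X_{\partial B}}(Y_B)-f_B(Y_B)\big\|_1,\qquad s=\delta/r^2 .$$

*Typical data.* Given $X_U$, the terms of $\Delta$ are independent by the Markov property. Each lies in $[0,2r^2]$. By Proposition 2, each has mean at most $\delta r^2$, whatever the value of $X_U$. Hoeffding's lemma gives

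$$\mathbb E\,e^{s\Delta}\le\exp(s\delta n+s^2r^2n/2)=\exp(3s\delta n/2).$$

By Markov's inequality, outside a set of data of probability at most $e^{-s\delta n}$,

$$\mathbb E[e^{s\Delta}\mid Y]\le\exp(5s\delta n/2). \tag{13}$$

We have $s\delta\ge\sqrt\varepsilon$ and $\sqrt\varepsilon\,n>\varepsilon^{-1/4}$. So for small $\varepsilon$, the exceptional probability is at most $\min\{\varepsilon,e^{-\sqrt\varepsilon n}\}$.

*Concentration of the posterior.* Fix $Y$ satisfying (13). Let $\phi(x)$ be the vector of unary indicators of a labeling $x$. For every vector $w$ with entries in $[-1,1]$,

$$\langle w,\phi(X)-f\rangle\le2|U|+\Delta+\sum_B\big\langle w_B,\ \phi_B(X)-m^{X_{\partial B}}(Y_B)\big\rangle .$$

Given $(Y,X_U)$, the number $\Delta$ is fixed. The terms of the last sum are then independent and centred, and each ranges over an interval of length $2r^2$. Hoeffding's lemma and (13) give

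$$\log\mathbb E\big[e^{s\langle w,\phi(X)-f\rangle}\mid Y\big]\le s\,(2|U|+3\delta n)\le11\,s\delta n .$$

*From the gap to the marginals.* As in [18], apply the inequality $\mathbb E_Q\Psi\le\mathrm{KL}(Q\|P_Y)+\log\mathbb E_{P_Y}e^\Psi$ to $\Psi=s\langle w,\phi-f\rangle$. Maximizing over $w$ shows that every $Q$ satisfies

$$\|m(Q)-f\|_1\le11\,\delta n+\mathrm{KL}(Q\|P_Y)/s .$$

Use this for the given $Q$ and for $P_Y$ itself. Since $\varepsilon/s\le\delta$, we obtain $\|m(Q)-m(P_Y)\|_1\le23\,\delta n$. ∎

**Proof of Corollary 1.** Choose $\varepsilon$ so that $C\omega(1/\varepsilon)^{1/4}+2\varepsilon\le\delta$, with $C$ from Theorem 3. For the bound on the marginals, it suffices to achieve a gap of at most $\varepsilon n$ for every $Y$. Fix $Y$, write $P=P_Y$, and discard labels of zero likelihood.

*Tiling.* Let $P'=\bigotimes_BP'_B$ be the tiled posterior. At most $2n/R$ edges are deleted, so $|\log(P'/P)|\le4Mn/R$. Any $R\ge4M/\varepsilon$ suffices.

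*Gibbs sampling.* We give a quantitative form of Holley's free energy argument [19]. For a distribution $Q$ and a node set $A$, let

$$e_A=\mathbb E_Q\,\mathrm{KL}\big(Q(x_A\mid x_{\mathcal V\setminus A})\,\big\|\,P(x_A\mid x_{\mathcal V\setminus A})\big).$$

The chain rule and convexity of relative entropy give

$$\mathrm{KL}(Q\|P')\le\sum_B\mathbb E_Q\,\mathrm{KL}\big(Q(x_B\mid x_{\mathcal V\setminus B})\,\big\|\,P'_B\big).$$

The logarithms of $P'_B$ and $P(\,\cdot\mid x_{\mathcal V\setminus B})$ differ by at most $2M$ times the number of edges leaving $B$. Together with the bound on $\log(P'/P)$, this yields

$$\mathrm{KL}(Q\|P)\le\sum_Be_B+12Mn/R .$$

Each law $P(\,\cdot\mid x_{\mathcal V\setminus B})$ has a density with respect to a product law, and the ratio of the maximum of this density to its minimum is at most $\Lambda=e^{8MR^2}$. Entropy tensorizes with constant $1$ under a product law. By the Holley–Stroock perturbation argument [20], it tensorizes with constant $\Lambda$ under the perturbed law. Indeed, each entropy involved is an infimum of integrals of the nonnegative function $g\log(g/u)-g+u$, so the two measures can be exchanged at the cost of their density ratio. Thus $e_B\le\Lambda\sum_{v\in B}e_{\{v\}}$.

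Resampling node $v$ lowers the gap by exactly $e_{\{v\}}$. By convexity, a random update lowers it by at least $\frac1n\sum_ve_{\{v\}}$. The gap $\Gamma_i$ after $i$ updates therefore satisfies

$$\Gamma_{i+1}-12Mn/R\le\Big(1-\frac1{\Lambda n}\Big)\big(\Gamma_i-12Mn/R\big).$$

Since $\Gamma_0\le4Mn$, we get $\Gamma_{nT}\le12Mn/R+4Mn\,e^{-T/\Lambda}$. This is at most $\varepsilon n$ for $R=\lceil24M/\varepsilon\rceil$ and $T\ge\Lambda\log(8M/\varepsilon)$.

*Labeling error.* Let $\hat k$ maximize $m_v(Q)$, and let $k^*$ maximize $m_v(P)$. Given $Y$, the label $k^*$ has the smallest probability of being wrong at $v$. Choosing $\hat k$ instead raises this probability by

$$m_v(P)(k^*)-m_v(P)(\hat k)\le\|m_v(P)-m_v(Q)\|_1 .$$

Summing over $v$ and averaging over $Y$ completes the proof. ∎
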